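# Rendezvous with visibility sensors under unbounded asynchrony, given a bound on the size of the group

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study rendezvous for anonymous, memoryless point robots that share no clock and no compass. The robots carry exact line-of-sight sensors of limited range. They move in an unknown simple polygon and keep a clearance $\epsilon$ from its walls, where $\epsilon$ is at most the range and small enough that the free space is a topological disc. We give a feedback law under which they converge to a common point, however long the delays between sensing and moving. The initial range-limited, $\epsilon$-robust visibility graph must be connected, and the robots must know an upper bound on the size of either the group or the environment. The law uses lines of sight whose clearance is slightly less than $\epsilon$, but it needs no margin in the sensing range. Without obstacles, a simpler law with the same size information solves cohesive convergence in the standard fully asynchronous model, in every dimension.**

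## I. INTRODUCTION

Robots that do not share a clock act on old information. A robot measures the position of a neighbor, plans a step, and may take that step only after the neighbor has taken many steps of its own. If sensing is limited by range and by walls, one such step can break the link on which the connectivity of the group depends. This paper shows how to achieve rendezvous when there is no bound on these delays.

Ganguli, Cortés and Bullo [1] solved the rendezvous problem for synchronized robots with visibility sensors in nonconvex environments. Following Ando et al. [2], they confine each pair of neighbors to a common convex set, which both robots must compute at the same instant. They examine asynchronous operation by simulation, with clock speeds that differ by about ten percent, and they absorb the errors by shrinking the clearance $\epsilon$ at every step.

Asynchrony is a serious difficulty even without walls. Under unbounded asynchrony, convergence is known for robots with unlimited range [3], for robots that agree on both coordinate axes [4] or on one [5], and for groups that contain a specially arranged subgroup [6]. Without such help, the published positive results restrict the schedule [7], [8], [9]. The strongest is due to Kirkpatrick et al. [9], whose algorithm works when a robot is activated at most $k$ times during one cycle of another, with steps scaled by $1/k$. They also prove that, for every algorithm that tolerates modest measurement errors, some configuration becomes disconnected under unbounded asynchrony. Asynchronous results in polygons concern other tasks, such as the meeting of two agents with memory [10], or bringing two searchers with unlimited range into mutual sight [11].

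Our main contribution, Theorem V.1, is that a bound on the size of the group can replace any bound on the delays, with or without walls. The algorithm depends only on the clearance $\epsilon$, the range $r$, and an upper bound $\Delta$ on the shortest-path diameter of the initial configuration. One choice of $\Delta$ serves any number of robots in a given building. Another serves all groups of at most $N$ robots in every admissible environment. We know of no earlier result of this kind, even in the empty plane.

The motion and sensing model departs from the analysis in [1] in two respects. A step follows a shortest path in the free space, so it may curve around a corner. Also, a robot pays attention to neighbors whose line of sight has clearance slightly below $\epsilon$. The loss of clearance can be fixed in advance at any positive value. The idea of spending clearance to absorb asynchrony comes from the simulations in [1, Section VI].

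The argument has three parts. First, we measure how close a link is to occlusion by comparing the shortest path between two robots with the straight segment. A robot moves only in a direction that improves all its endangered links at a definite rate. Such a direction stays good wherever the neighbors' unfinished steps take them. Moving toward all distant neighbors is also the principle of [9]; the definite rate is what removes the dependence on $k$. Second, we show that this rule cannot block the group: every compact relatively convex set with more than one point has an *ear*, where a robot may move wherever in the set its neighbors are. The proof refines the partition argument of [1, Appendix II], and is related to the pocket argument of [12]. Third, as in [3], [9], we consider the limit of the nested hulls of the robots, and we show that the robots would leave its ear.

Section II collects geometric notions and Section III describes the model. Sections IV and V treat connectivity maintenance and rendezvous. Section VI treats spaces without obstacles. The proofs are in Appendices I–III.

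## II. GEOMETRIC NOTIONS

Let $Q\subset\mathbb R^2$ be a closed simple polygon. We call the points of $\partial Q$ *wall points*. The *clearance* of a point $p$ is $\operatorname{clr}(p)=\operatorname{dist}(p,\mathbb R^2\setminus Q)$, and $Q_\epsilon=\{p \mid \operatorname{clr}(p)\ge\epsilon\}$.

**Definition II.1 (Admissible environments)** *The polygon $Q$ is* admissible *if $Q_\epsilon$ is homeomorphic to a closed disc.*

Every simple polygon is admissible when $\epsilon$ is small enough. From now on $Q$ is admissible, **the unit of length is $\epsilon=1$**, and $\Omega=Q_1$.

Let $d(p,q)$ be the length of a shortest path from $p$ to $q$ in $\Omega$. The space $(\Omega,d)$ is CAT(0) [13]. In particular the shortest path is unique, and we denote it by $\gamma_{pq}$, parametrized by arc length. A subset of $\Omega$ is *convex* (relatively convex in [1]) if it contains the shortest path between any two of its points. For $p\ne q$, set
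$$u(p,q)=\gamma_{pq}'(0),\qquad e(p,q)=\frac{q-p}{\|q-p\|}.$$
"Left" means counterclockwise. We use three standard facts.

**(F1)** A shortest path is continuously differentiable. It consists of finitely many segments and arcs of unit circles centered at vertices of $Q$; see, e.g., [14]. Hence $\|\gamma_{pq}(t)-p-t\,u(p,q)\|\le t^2/2$.

**(F2)** The distance between points at equal fractions of two shortest paths is at most the larger of the distances between corresponding endpoints. The distance to a closed convex set is convex along shortest paths. The nearest-point projection onto such a set is well defined and continuous. See [15, Chapter II.2].

**(F3)** For $a,c\neq x$,
$$d(a,c)^2\ge d(x,a)^2+d(x,c)^2-2\,d(x,a)\,d(x,c)\,\langle u(x,a),u(x,c)\rangle. \tag{1}$$
This is the CAT(0) law of cosines [15, Chapter II.1]. The Alexandrov angle is at least the Euclidean one because $d(p,q)\ge\|p-q\|$.

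Inequality (1) implies
$$d(a,c)\ge d(x,a)-d(x,c)\,\langle u(x,a),u(x,c)\rangle. \tag{2}$$
Apply (2) in both directions along a shortest path $\Gamma$ that misses $q$. This gives, for almost every $t$,
$$\tfrac{d}{dt}\,d(\Gamma(t),q)=-\langle \Gamma'(t),u(\Gamma(t),q)\rangle. \tag{3}$$

**Definition II.2 (Deficit)** *The* deficit *of $p,q\in\Omega$ is*
$$\delta(p,q)=\max_{z\in[p,q]}\max\{0,\,1-\operatorname{clr}(z)\}.$$

Thus $\delta=0$ means $[p,q]\subset\Omega$, which is robust visibility in the sense of [1], and $\delta<1$ implies $[p,q]\subset Q$. Moving both endpoints by at most $\rho$ changes $\delta$ by at most $\rho$.

**Lemma II.3 (Nearly straight paths)** *Let $p\neq q$ be points of $\Omega$. Write $L=\|p-q\|$, $d=d(p,q)$ and $\delta=\delta(p,q)$. Let $h$ be the largest distance from a point of $\gamma_{pq}$ to the line through $p$ and $q$.*

(i) *$\delta\le L/2$, and $\delta\le h\le\sqrt{d(d-L)/2}$.*

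(ii) *If $\delta<1$, then $\gamma_{pq}$ stays within Euclidean distance $\delta$ of $[p,q]$.*

(iii) *If $\delta\le10^{-5}$, then every tangent of $\gamma_{pq}$ makes an angle of at most $4\sqrt\delta$ with $e(p,q)$, and $d\le(1+9\delta)L$.*

By (i) and (iii), $d$ induces the usual topology on $\Omega$.

**Lemma II.4 (Continuity of directions)** *Suppose $d(p,p')\le\rho$ and $d(q,q')\le\rho$, and suppose $d(p,q)$ and $d(p',q')$ are at least $2\sqrt\rho>0$. Then $\|u(p,q)-u(p',q')\|\le4\sqrt\rho$.*

A point $x$ of a convex set $K$ is *extreme* if it is not an interior point of a shortest path in $K$. In that case, define
$$U(x)=\{u(x,p)\mid p\in K\setminus\{x\}\}.$$
This set is connected because $K\setminus\{x\}$ is convex. By (1) it contains no two opposite vectors. It is therefore an arc, ordered from right to left, and any two of its elements bound a subarc of length less than $\pi$.

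## III. ASYNCHRONOUS ROBOTS WITH VISIBILITY SENSORS

There are $n$ point robots, with positions $p_i(t)\in\Omega$ for real $t\ge0$. They may coincide, and they do not obstruct one another. The sensing range is $r\ge1$.

*Sensing model.* A *snapshot* taken at $b$ consists of the robot positions $a$ with $\|a-b\|\le r$ and $[b,a]\subset Q$, and of the wall points $y$ with $\|y-b\|\le r+1$ and $[b,y]\subset Q$. These are the ranges used in [1]. The snapshot is exact. It is expressed in an orthonormal frame centered at $b$, which may change arbitrarily from one snapshot to the next.

*Motion model.* From its snapshot alone, a robot computes a *plan*, which is a shortest path in $\Omega$ starting at its position. The plan may be a single point. Until its next snapshot the robot advances continuously along the plan, at arbitrary speed and with arbitrary pauses. By that snapshot it has covered at least a fraction $\xi>0$ of the plan, where $\xi$ is a constant unknown to the robots [9]. Before its first snapshot a robot is at rest, and its plan is a single point.

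*Schedule.* The snapshot times of each robot form an arbitrary increasing sequence that tends to infinity. The sequences of different robots are unrelated.

Robots $i$ and $j$ are *linked* if $\|p_i(0)-p_j(0)\|\le r$ and $[p_i(0),p_j(0)]\subset\Omega$. The links are the edges of the graph $\mathcal G_{r\text{-vis},Q_\epsilon}$ of [1] at time zero. Having no memory, a robot does not know later which robots are linked to it.

**Problem III.1 (Asynchronous rendezvous)** Given $\Delta\ge r$, design a map from snapshots to plans with the following property. Whenever the links form a connected graph and $d(p_i(0),p_j(0))\le\Delta$ for all $i,j$, linked robots sense each other at all times and all robots converge to one point, under every schedule. □

One may take $\Delta=Nr$ if $n\le N$. One may also take any $\Delta\geq r$ that bounds the diameter of $(\Omega,d)$.

## IV. THE CONNECTIVITY MAINTENANCE PROBLEM

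### A. Critical neighbors and safe plans

Fix any $\delta_0$ with $0<\delta_0\le10^{-5}r^{-2}$. This is the clearance that a line of sight may lose. Define
$$\kappa=\frac{\delta_0^2}{16r^2},\quad \sigma=20\kappa r,\quad \beta=\frac{\kappa}{4r},\quad \mu=\frac{\beta^2}{6},\quad \theta=\min\Big\{\frac\mu2,\frac{\sigma r}{8\Delta^2}\Big\},\quad s=\frac{\theta^2}{100}. \tag{4}$$
Here $s$ is the largest step and $\theta$ is the required rate of improvement. We control the range of a link through $d$, and its visibility through
$$\Phi(p,q)=d(p,q)-(1-\mu)\|p-q\|.$$
The term $\mu$ ensures that moving along the shortest path toward $q$ decreases $\Phi$ at a definite rate.

**Definition IV.1 (Neighbors, test vectors, safe plans)** *A point $a\in\Omega$ is a* neighbor *of $b\in\Omega$ if $\|a-b\|\le r$ and $\delta(a,b)\le\delta_0$. A neighbor $a$ is*

(i) range-critical *if $\|a-b\|\ge r-2\sigma$, and then it has the* test vector *$u(b,a)$;*

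(ii) occlusion-critical *if $\delta(a,b)\ge\kappa$, and then it has the* test vector *$u(b,a)-(1-\mu)e(b,a)$.*

*A neighbor of both kinds has both test vectors. A unit vector $v$ is* safe *for a robot at $b$ if $\langle g,v\rangle\ge\theta$ for every test vector $g$ of every neighboring robot. A plan is* safe *if it is a single point, or if its length is at most $s$ and its initial direction is safe.*

A critical neighbor is at distance at least $2\kappa$, by Lemma II.3(i). Each of its test vectors $g$ satisfies
$$\langle g,u(b,a)\rangle\ge\mu\ge2\theta. \tag{5}$$

**Proposition IV.2 (Links survive arbitrary delays)** *Suppose that all plans are safe. Let $L_i(t)$ be the distance traveled by robot $i$ up to time $t$. For linked robots $i,j$ and all $t$,*
$$\delta(p_i(t),p_j(t))\le0.8\,\delta_0,\qquad d(p_i(t),p_j(t))\le r-\tfrac12\min\{\sigma,\ \theta(L_i(t)+L_j(t))\}.$$

### B. Distributed computation

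The shortest path to a neighbor may bend around vertices that the robot cannot see. Its initial part is nevertheless known.

**Lemma IV.3 (What a snapshot determines)** *A snapshot taken at $b$ determines the deficit $\delta(a,b)$ of every sensed robot $a$, and the set $\{z\in\Omega\mid\|z-b\|<1/2\}$. For each neighboring robot $a$, it determines $\gamma_{ba}$ up to the point*
$$a^*=\gamma_{ba}\big(\min\{1/4,\ d(b,a)\}\big).$$

Here "determines" means that these objects are the same in all admissible environments consistent with the snapshot.

## V. THE RENDEZVOUS PROBLEM: ALGORITHM DESIGN AND ANALYSIS RESULTS

### A. The `Uniform Descent Algorithm`

A robot without critical neighbors heads for its farthest neighbor. Any other robot looks for a safe direction between its critical neighbors, and waits if there is none.

**TABLE I. `Uniform Descent Algorithm`**

> After taking a snapshot at $b$, a robot does the following.
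>
> 1. Compute the neighboring robots $a$, their points $a^*$, and their test vectors.
> 2. If no neighbor is critical, set $m:=a^*$ for a neighbor $a$ that maximizes $\|a-b\|$. A robot counts as its own neighbor.
> 3. Otherwise, consider the points $m\ne b$ that lie on a path $\gamma_{a^*c^*}$, where $a$ and $c$ are critical neighbors, possibly equal. Among those for which $u(b,m)$ is safe, choose one that maximizes $d(b,m)$. If there is none, set $m:=b$.
> 4. **Return** the initial part of $\gamma_{bm}$ of length $\min\{s,\ d(b,m)/4\}$.

Ties are broken arbitrarily. The maximum in step 3 exists by compactness and Lemma II.4. All paths in steps 3 and 4 lie in the convex set $\{z\mid d(b,z)\le1/4\}$. Hence, by Lemma IV.3, the plan is a function of the snapshot. Every plan is safe.

### B. Main convergence result

**Theorem V.1 (Rendezvous under unbounded asynchrony)** *Let $\Delta\ge r\ge\epsilon=1$, and let $Q$ be an admissible polygon. Let any number of robots start in $\Omega$, with a connected graph of links and with $d(p_i(0),p_j(0))\le\Delta$ for all $i,j$. In the model of Section III, under every schedule, the* `Uniform Descent Algorithm` *has the following properties:*

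(i) *the robots stay in $\Omega$;*

(ii) *linked robots stay within distance $r$, and the segment between them keeps clearance at least $1-\delta_0$;*

(iii) *all robots converge to the same point.*

The main obstacle to (iii) is that the robots take their snapshots at different times. It is not enough to show that some robot can move in each configuration, because the schedule might block every robot at the moment it looks. We need a place where no robot can be blocked.

**Definition V.2 (Ears)** *An* ear *of a compact convex set $K\subset\Omega$ is a nonempty compact set $X$ of extreme points of $K$ such that*

(E1) *for every $\rho>0$, some closed convex set is disjoint from $X$ and contains $\{p\in K\mid d(p,X)\ge\rho\}$;*

(E2) *for every $x\in X$ there is $v\in U(x)$ with $\langle g,v\rangle\ge2\theta$ for every test vector $g$ of every point of $K$ that is a neighbor of $x$.*

**Proposition V.3 (Existence of ears)** *Every compact convex set $K\subset\Omega$ with more than one point and with $d$-diameter at most $\Delta$ has an ear.*

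## VI. ENVIRONMENTS WITHOUT OBSTACLES

Without walls the steps can be much longer and the dimension is arbitrary. Let the robots move in $\mathbb R^D$ and sense all robots within distance $r$. Set
$$\theta=\frac{r}{8\Delta},\qquad s=\frac{r^2}{128\Delta}.$$
A robot at $b$ calls a sensed robot $a$ critical if $\|a-b\|\ge r/2$, and proceeds as follows.

1. If no robot is critical, let $m$ be the position of a farthest sensed robot.
2. Otherwise, let $w$ be the point of least norm in the convex hull of the vectors $e(b,a)$ with $a$ critical. Set $m=b+rw/2$ if $\|w\|\ge\theta$, and $m=b$ if not.
3. Plan a straight step toward $m$ of length $\min\{s,\|m-b\|/4\}$.

**Theorem VI.1 (Cohesive convergence in every dimension)** *Suppose that the initial $r$-disk graph is connected and that the initial diameter is at most $\Delta$, where $\Delta\geq r$. With exact sensing and under every schedule of Section III, robots that start within distance $r$ remain within distance $r$, and all robots converge to the same point.*

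This is the cohesive convergence problem of [9] in the fully asynchronous model. The impossibility theorem of [9] does not apply: it requires tolerance to errors, and it chooses the configuration after the algorithm, with no bound on its size.

## VII. CONCLUSIONS

Memoryless robots with exact visibility sensors need neither a clock nor a compass to rendezvous in an admissible polygon, provided that they know a bound on the size of the group. The step size in (4) does not depend on the delays or on the number of vertices. It is very small, and we have not tried to optimize it. We prove no rate of convergence and no tolerance to sensing errors. We also leave open whether a single law can serve groups of every size.

## REFERENCES

[1] A. Ganguli, J. Cortés, and F. Bullo, "Multirobot rendezvous with visibility sensors in nonconvex environments," arXiv:cs/0611022, 2006.

[2] H. Ando, Y. Oasa, I. Suzuki, and M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," *IEEE Trans. Robotics and Automation*, vol. 15, pp. 818–828, 1999.

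[3] R. Cohen and D. Peleg, "Convergence properties of the gravitational algorithm in asynchronous robot systems," *SIAM J. Computing*, vol. 34, pp. 1516–1528, 2005.

[4] P. Flocchini, G. Prencipe, N. Santoro, and P. Widmayer, "Gathering of asynchronous robots with limited visibility," *Theoretical Computer Science*, vol. 337, pp. 147–168, 2005.

[5] L. Pagli, G. Prencipe, and G. Viglietta, "Getting close without touching: Near-gathering for autonomous mobile robots," arXiv:1505.07168, 2015.

[6] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," arXiv:1709.08800, 2017.

[7] J. Lin, A. S. Morse, and B. D. O. Anderson, "The multi-agent rendezvous problem. Part 2: The asynchronous case," *SIAM J. Control and Optimization*, vol. 46, pp. 2120–2147, 2007.

[8] B. Katreniak, "Convergence with limited visibility by asynchronous mobile robots," in *Proc. SIROCCO*, 2011.

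[9] D. Kirkpatrick, I. Kostitsyna, A. Navarra, G. Prencipe, and N. Santoro, "Separating bounded and unbounded asynchrony for autonomous robots: Point convergence with limited visibility," arXiv:2105.13042, 2021.

[10] J. Czyzowicz, D. Ilcinkas, A. Labourel, and A. Pelc, "Asynchronous deterministic rendezvous in bounded terrains," arXiv:1001.0889, 2010.

[11] G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, and M. Yamashita, "Meeting in a polygon by anonymous oblivious robots," arXiv:1705.00324, 2017.

[12] A. Lubiw, J. Snoeyink, and H. Vosoughpour, "Visibility graphs, dismantlability, and the cops and robbers game," *Computational Geometry*, vol. 66, pp. 14–27, 2017.

[13] R. L. Bishop, "The intrinsic geometry of a Jordan domain," arXiv:math/0512622, 2005.

[14] L. P. Chew, "Planning the shortest path for a disc in $O(n^2\log n)$ time," in *Proc. Symposium on Computational Geometry*, 1985.

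[15] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

## APPENDIX I: PROOFS OF RESULTS IN SECTIONS II AND IV

*Proof of Lemma II.3:* Write $\gamma=\gamma_{pq}$.

(i) The clearance is 1-Lipschitz. Every $z\in[p,q]$ is within $L/2$ of an endpoint. It is also within $h$ of $\gamma$, since $\gamma$ meets the perpendicular to $[p,q]$ through $z$. The last inequality holds because $\gamma$ lies in the ellipse with foci $p,q$ and major axis $d$.

(ii) Let $\eta$ be the largest distance from a point of $\gamma$ to $[p,q]$, and assume $\eta>0$. Take a component of $\gamma\setminus[p,q]$ on which $\eta$ is attained. Together with a subsegment of $[p,q]$, it forms a Jordan curve in the interior of $Q$. The closed region $R$ bounded by this curve lies in the interior of $Q$, since $Q$ has no holes. It also lies in the Euclidean $\eta$-neighborhood $\Sigma$ of $[p,q]$.

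Let $z$ be the last point of this component on $\partial\Sigma$, and let $\nu$ be the inward unit normal of $\Sigma$ at $z$. The path is tangent to $\partial\Sigma$ at $z$ and then enters the interior of $\Sigma$. By (F1) it follows an arc around the vertex $y=z+\nu$.

The open segment from $z$ to $y$ starts inside $R$, and $y\notin R$. So it meets $\partial R$ at some point $z'$. Since $\|z'-y\|<1$, the point $z'$ is not on $\gamma$, and hence $z'\in[p,q]$. Therefore $\|z-z'\|\ge\eta$ and $\operatorname{clr}(z')\le1-\eta$. This gives $\eta\le\delta$.

(iii) Assume $\delta>0$ and set $\alpha=4\sqrt\delta$. By Rolle's theorem, some tangent of $\gamma$ is parallel to the line $pq$. We claim that no tangent makes the angle $\alpha$ with this line. If $d<\alpha$, this follows because the curvature is at most $1$. If $d\ge\alpha$, such a tangent would be adjacent to a subpath of length $\alpha/2$ along which the signed distance to the line changes by at least $(\alpha/2)\sin(\alpha/2)>2\delta$. That contradicts (ii).

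By continuity, all tangents are within $\alpha$ of the same one of the vectors $\pm e(p,q)$. It must be $e(p,q)$, since the path runs from $p$ to $q$. Finally, $d\le L/\cos\alpha\le(1+9\delta)L$. ∎

*Proof of Lemma II.4:* The lengths of the two paths differ by at most $2\rho$. By (F2), $\|\gamma_{pq}(t)-\gamma_{p'q'}(t)\|\le3\rho$ wherever both are defined. By (F1),
$$t\,\|u(p,q)-u(p',q')\|\le4\rho+t^2.$$
Take $t=2\sqrt\rho$. ∎

*Proof of Proposition IV.2:* Let $R_i$ be the remaining part of the current plan of robot $i$, including its current position. For $p\in R_i$, let $L_i[p]$ be the total distance that the robot will have traveled if it reaches $p$. We prove that, for all $p\in R_i$ and $q\in R_j$,
$$\Phi(p,q)\le\sigma,\qquad d(p,q)\le r-\tfrac12\min\{\sigma,\ \theta(L_i[p]+L_j[q])\}. \tag{6}$$
This suffices, because Lemma II.3(i) then gives $\delta(p,q)\le\sqrt{r\sigma/2}\le0.8\,\delta_0$.

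Initially $d\le r$ and $\Phi\le\mu r\le\sigma$. Between snapshots the sets $R_i$ and $R_j$ only shrink. There are finitely many snapshots in a bounded interval, and simultaneous ones can be treated in turn. So suppose that (6) holds, and that robot $i$ takes a snapshot at $b$ while robot $j$ is at $a$. By (6), $a$ is a neighbor of $b$.

Let $\Gamma$ be the new plan, which we may assume is not a point. Let $p=\Gamma(\tau)$ and $q\in R_j$. Then $d(b,p)\le s$ and $d(a,q)\le s$. If $a$ is critical, then $\|a-b\|\ge2\kappa$, and
$$\|u(p,q)-u(b,a)\|\le4\sqrt s,\quad \|e(p,q)-e(b,a)\|\le 2s/\kappa,\quad \|\Gamma'(\tau)-\Gamma'(0)\|\le s.$$
Test vectors have norm at most $2$, and $4\sqrt s+2s/\kappa+2s\le\theta/2$. Since $\Gamma'(0)$ is safe, (3) yields
$$\Phi(p,q)\le\Phi(b,q)-\theta\tau/2\quad\text{if $a$ is occlusion-critical},$$
$$d(p,q)\le d(b,q)-\theta\tau/2\quad\text{if $a$ is range-critical}.$$

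If $a$ is not occlusion-critical, then $\delta(p,q)\le\kappa+s\le2\kappa$, and Lemma II.3(iii) gives
$$\Phi(p,q)\le(18\kappa+\mu)(r+2s)\le\sigma.$$
So the first inequality of (6) persists in all cases. If $a$ is not range-critical, then
$$d(p,q)\le\|p-q\|+\sigma\le r-\sigma+2s\le r-\sigma/2.$$
So the second inequality persists as well. ∎

*Proof of Lemma IV.3:* Let $W$ be the set of sensed wall points. Suppose that the least clearance on $[a,b]$ is $c<1$. The closed $c$-neighborhood of $[a,b]$ lies in $Q$, is convex in the Euclidean sense, and contains a wall point. That point belongs to $W$. Hence
$$\delta(a,b)=\max\{0,\ 1-\operatorname{dist}([a,b],W)\}.$$
If $\|z-b\|<1/2$, then the disc of radius $\operatorname{clr}(z)$ about $z$ contains $b$. Hence $z\in\Omega$ if and only if $\operatorname{dist}(z,W)\ge1$.

Now let $a\neq b$ be a neighbor, and let $Q$ and $\tilde Q$ be consistent with the snapshot. By Lemma II.3, their shortest paths $\gamma$ and $\tilde\gamma$ from $b$ to $a$ are graphs over $[b,a]$ of functions $f$ and $\tilde f$ bounded by $\delta_0$, with left counted as positive. Suppose that the paths first separate at a point $z_1$, at arc length less than $1/4$. Say that $\tilde f>f$ until they meet again.

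On that interval $\tilde f-f$ is not convex, so somewhere $\tilde\gamma$ turns right or $\gamma$ turns left. By symmetry, assume that the first such arc belongs to $\tilde\gamma$. Let it start at $z_2$, and let its center be $y=z_2+\nu\in\partial\tilde Q$. The path $\gamma$ passes strictly below this arc, at a distance of at most $2\delta_0$, so it enters the open unit disc about $y$. Thus $y\notin\partial Q$. We obtain a contradiction by showing that $y\in W$.

The Euclidean distance from $b$ increases along $\tilde\gamma$, so $\|y-b\|\le r+1$. Between $z_1$ and $z_2$ the path $\tilde\gamma$ does not turn right. Hence, for each $t\in[0,1)$, it contains a point $(1-t)z_1+tz_2+k\nu$ with $0\le k\le3\delta_0$. The distance from this point to $(1-t)b+ty$ is at most
$$(1-t)/4+|t-k|<1.$$
So $[b,y]\subset\tilde Q$, and $y\in W$. ∎

## APPENDIX II: PROOF OF PROPOSITION V.3

Fix $K$ as in the proposition. A *cut* is a pair $(A,B)$ of compact convex sets with $A\cup B=K$ and $C=A\cap B\ne\emptyset$. We use two kinds.

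- In a *point cut*, $C$ is a single point and $A\ne C$.
- In a *gate*, $C$ is a segment or a point on a line $\Lambda$, and one of the open half-planes bounded by $\Lambda$, denoted $\Lambda^+$, has two properties. No segment in $\Omega$ joins $C$ to $A\cap\Lambda^+$, and some point of $A\cap\Lambda^+$ is at distance at least $\kappa/2$ from $\Lambda$.

For any cut we have the following fact:
$$\text{if $S$ is convex and } C\subset S\subset A,\text{ then $B\cup S$ is convex.} \tag{7}$$
Indeed, a shortest path with ends in $B\cup S$ meets $A$, if at all, in a subpath with ends in $S$.

Cuts are constructed as follows. Let $T=[z,w]\subset\Omega$, possibly a point. Let $y_z$ and $y_w$ be wall points at distance $1$ from $z$ and $w$ respectively, distinct if $z=w$. The set $\mathbb R^2\setminus\Omega$ is open and connected. So there is a Jordan curve $J$ with $J\cap\Omega=T$ that arrives at $z$ along $[y_z,z]$, follows $T$, and leaves $w$ along $[w,y_w]$. Let $\Omega_L$ and $\Omega_R$ be the intersections of $\Omega$ with the closed left and right sides of $J$. They meet exactly in $T$. A shortest path meets $T$ in a connected set, so both are convex. If $T$ meets $K$, their intersections with $K$ form a cut.

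The next lemma shows that a neighbor which forbids a direction produces a gate.

**Lemma A.1 (A forbidden direction gives a gate)** *Let $x$ be an extreme point of $K$, and let $a\in K$ be an occlusion-critical neighbor of $x$. Write $u=u(x,a)$ and $e=e(x,a)$. Let $v\in U(x)$ be strictly to the right of $u$, and suppose that $u,v,e$ lie in a closed half circle. If $\langle u-(1-\mu)e,v\rangle<2\theta$, then there is a gate $(A',B')$ such that*

(i) *$x\in B'$;*

(ii) *$A'\cap B'$ lies in an initial part of $\gamma_{xa}$ of length less than $r-4\sigma$;*

(iii) *$A'$ contains no point $p\neq x$ with $u(x,p)$ strictly to the right of $u$.*

*The same holds with left and right exchanged.*

*Proof:* Write $\gamma=\gamma_{xa}$ and $\delta=\delta(x,a)$, so that $\kappa\le\delta\le\delta_0$.

*Step 1: the direction of the chord.* Suppose that $e$ is to the left of $u$ by an angle $\beta'\ge\beta$. Let $\varphi$ be the angle between $u$ and $v$. The half circle hypothesis gives $\varphi+\beta'\le\pi$, so
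$$\langle u-(1-\mu)e,v\rangle\ge\cos\varphi-\cos(\varphi+\beta')-\mu\ge1-\cos\beta-\mu\ge\mu\ge2\theta.$$
This is excluded. Hence $u$ is not to the right of $e$ by $\beta$ or more.

*Step 2: a right turn of definite depth.* We claim that there are $t_0<t_*$ such that $\gamma(t_*)$ lies at least $\delta/2$ to the right of the tangent line at $\gamma(t_0)$. By Lemma II.3(i), the path deviates by at least $\delta$ from the line $xa$. If it does so on the left, let $\gamma(t_0)$ be a leftmost point and let $\gamma(t_*)=a$. Otherwise, let $t_0=0$ and let $\gamma(t_*)$ be a rightmost point. By Step 1, its distance to the right of the initial tangent line is at least $\delta\cos(4\sqrt\delta)-r\beta\ge\delta/2$.

Let $h(t)$ be the signed distance of $\gamma(t_*)$ to the right of the tangent line at $\gamma(t)$. Let $k(t)$ be the signed curvature, positive for left turns. Then
$$h'(t)=k(t)\,\langle\gamma(t_*)-\gamma(t),\gamma'(t)\rangle,$$
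and the inner product is positive for $t<t_*$ by Lemma II.3(iii). Let $t_1$ be the last maximizer of $h$ on $[0,t_*]$, and set $w=\gamma(t_1)$. Since $h(t_*)=0$, we have $t_1<t_*$, and a right-turning arc starts at $w$. Let $y_w$ be its center.

By (F1), $\delta/2\le h(t_1)\le(t_*-t_1)^2/2$. Since $\delta\le10^{-5}r^{-2}$, it follows that
$$t_1\le r+9\delta r-\sqrt\delta<r-80\delta r\le r-4\sigma. \tag{8}$$
Also $w\ne x$. Indeed, $U(x)$ contains directions slightly to the right of $u$, and if $w=x$ these would enter the unit disc about $y_w$.

*Step 3: the cut.* Follow $\gamma$ backward from $w$ for as long as it is straight. By the maximality of $h(t_1)$, one of two cases occurs.

(a) We reach $x$. Extend the segment backward as far as possible in $\Omega$, to a point $z$. Let $y_z$ be a wall point at distance $1$ from $z$.

(b) We reach the end $z$ of a left-turning arc, possibly with $z=w$. Let $y_z$ be the center of that arc.

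Apply the construction above to $T=[z,w]$. Set $A'=K\cap\Omega_L$ and $B'=K\cap\Omega_R$. Let $\Lambda$ be the tangent line at $w$, and let $\Lambda^+$ be the open half-plane on its right.

In case (a), $K\cap T=[x,w]$ because $x$ is extreme. In case (b), $T\subset\gamma$. So (ii) follows from (8).

The curve $J$ leaves $w$ perpendicularly to the right, so $\gamma$ continues from $w$ into $\Omega_L\setminus T$ and stays there. Hence $\gamma(t_*)\in A'\cap\Lambda^+$, at distance at least $\kappa/2$ from $\Lambda$.

We next show the following statement.

($*$) *A shortest path that leaves a point $p\in T$ in a direction $\omega$ pointing strictly into $\Lambda^+$ ends outside $\Omega_L$.*

It is enough to show that the path enters $\Omega_R\setminus T$ at once, since it cannot return to $T$. This is clear if $p$ is interior to $T$. If $p=w$, there is no such path, because it would enter the unit disc about $y_w$. If $p=z\ne w$, then both $\omega$ and $w-z$ have nonpositive inner product with $y_z-z$. So $y_z-z$ is outside the closed sector that they span, and the path starts on the right side of $J$.

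Applied to straight segments, ($*$) shows that $(A',B')$ is a gate.

In case (a), $x\in T$ gives (i), and ($*$) gives (iii). In case (b), $J$ arrives at $z$ perpendicularly from the left, so $\gamma$ arrives at $z$ from $\Omega_R\setminus T$. Thus $x\in\Omega_R\setminus T$, which gives (i). A shortest path from $x$ to $A'$ must then meet $T\subset\gamma$, so by uniqueness it starts in the direction $u$. This gives (iii). ∎

**Lemma A.2 (An ear or a smaller side)** *Let $(A,B)$ be a point cut or a gate. Then either $K$ has an ear, or there are a point $x\in A\setminus B$ and a point cut or gate $(A',B')$ with $B\cup\{x\}\subset B'$. In the second alternative, $(A',B')$ is a gate if we start from a point cut, and $d(x,B)\ge\kappa/4$ if we start from a gate.*

*Proof:* We first note how Lemma A.1 will be used. Suppose that $x\in A\setminus B$, that the initial path in (ii) misses $C$, and that some $p\in C$ has $u(x,p)$ strictly to the right of $u$. Then the connected set $B$ misses $A'\cap B'$ and contains a point outside $A'$. Hence $B\cup\{x\}\subset B'$.

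Call a gate *long* if some point of $A$ is at distance at least $r-3\sigma$ from $C$.

**Case 1: a point cut or a long gate.** Choose $o\in C$, and set
$$\lambda=\sigma/\Delta^2,\qquad \psi(p)=d(p,C)+\lambda\,d(p,o)^2.$$
Let $X$ be the set of maximizers of $\psi$ on $A$. It is disjoint from $B$. For a long gate, $d(x,B)=d(x,C)\ge r-4\sigma$ for all $x\in X$. The sublevel sets of $\psi$ are convex, and those just below the maximum contain $C$. So (7) gives (E1).

Fix $x\in X$. Let $\bar x$ be its projection onto $C$, and set
$$\omega=u(x,\bar x)+2\lambda\,d(x,o)\,u(x,o),\qquad \|\omega\|\le2.$$
Let $\Gamma$ be a shortest path in $A$ of length $\ell>0$ that starts at $x$. Apply (2) to $\Gamma(t)$ and its projection onto $C$, and let $t\to0$. This shows that the right derivative of $d(\Gamma(t),C)$ at $0$ is at least $-\langle\Gamma'(0),u(x,\bar x)\rangle$. By convexity and (1),
$$0\ge\psi(\Gamma(\ell))-\psi(x)\ge-\ell\,\langle\Gamma'(0),\omega\rangle+\lambda\ell^2.$$
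Therefore
$$\langle\Gamma'(0),\omega\rangle\ge\lambda\ell. \tag{9}$$
Every shortest path in $K$ from $x$ starts inside $A$. So $\omega\ne0$, the point $x$ is extreme, and every element of $U(x)$ makes an acute angle with $v=\omega/\|\omega\|$. The vector $v$ lies in $U(x)$, between $u(x,\bar x)$ and $u(x,o)$.

Let $a\in K$ be a critical neighbor of $x$, and write $u=u(x,a)$. If $u=v$, the inequalities of (E2) for $a$ follow from (5). Assume $u\ne v$. Then every initial part of $\gamma_{xa}$ shorter than $r-4\sigma$ misses $C$. For a long gate this follows from the distance to $C$. For a point cut it follows from $v=u(x,o)$.

If $a$ is range-critical, then (9) with $\ell=r/2$ gives $\langle u,v\rangle\ge\lambda r/4\ge2\theta$.

Suppose that $a$ is occlusion-critical and that the corresponding inequality of (E2) fails. Say that $v$ is to the right of $u$. Then one of $u(x,\bar x)$ and $u(x,o)$ is strictly to the right of $u$. The half circle hypothesis holds by the acute angle and Lemma II.3(iii). So Lemma A.1 gives the required gate.

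If no such failure occurs for any $x\in X$, then $X$ is an ear.

**Case 2: a gate that is not long.** For all but countably many unit vectors $\nu$, the function $\langle\cdot,\nu\rangle$ has a unique maximizer $x$ on $A$. Choose such a $\nu$ so close to the normal of $\Lambda$ pointing into $\Lambda^+$ that $x\in\Lambda^+$ and $\operatorname{dist}(x,\Lambda)\ge\kappa/4$. Then $d(x,B)=d(x,C)\ge\kappa/4$, and $K$ coincides with $A$ near $x$.

*Case 2a: $x$ is not extreme.* Some shortest path in $K$ passes through $x$. Since the maximum is unique, (F1) shows that near $x$ this path follows the unit circle about the vertex $x-\nu$.

Let $T$ be the longest segment in $\Omega$ that starts at $x$ in the direction $\nu$. Then $T\cap K=\{x\}$, by convexity. Use the wall point $x-\nu$ at $x$, and at the other end a wall point that stops $T$. The curve $J$ crosses the shortest path perpendicularly at $x$, so both sides contain points of $K$ other than $x$. The connected set $B$ misses $x$, so it lies on one side. Call that part of $K$ $B'$, and the other part $A'$. This is the required point cut.

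*Case 2b: $x$ is extreme.* For $\zeta>0$ let
$$S_\zeta=\{p\in A\mid\langle p,\nu\rangle\le\langle x,\nu\rangle-\zeta\}.$$
The sets $A\setminus S_\zeta$ shrink to $x$ as $\zeta\to0$. Suppose that a shortest path with ends in $S_\zeta$ leaves $S_\zeta$. By (F1), the last point at which $\langle\cdot,\nu\rangle$ is largest on this path has the form $y+\nu$, with $y$ a vertex of $Q$. It differs from $x$, because $x$ is extreme. There are finitely many points of this form, so $S_\zeta$ is convex for all small $\zeta$. By (7), $\{x\}$ satisfies (E1).

No segment in $\Omega$ joins $x$ to $C$. So, for $p\in C$, the vector $u(x,p)$ points along a tangent from $x$ to one of finitely many circles. It is continuous in $p$ and $C$ is connected, so it has a constant value $v$.

Let $a\in K$ be a critical neighbor of $x$, and write $u=u(x,a)$. By (5) we may assume $u\ne v$. Then $\gamma_{xa}$ misses $C$, and so $a\in A$.

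Suppose that $a$ is range-critical and $\langle u,v\rangle<2\theta$. By (1), for all $p\in C$,
$$d(a,p)\ge d(x,a)\sqrt{1-4\theta^2}\ge(r-2\sigma)(1-2\theta)\ge r-3\sigma.$$
This is impossible, since the gate is not long.

Suppose that $a$ is occlusion-critical and that the corresponding inequality of (E2) fails. By the maximality of $x$, the vectors $u$, $v$ and $e(x,a)$ all have nonpositive inner product with $\nu$. So Lemma A.1 applies and gives the required gate.

If no such failure occurs, then $\{x\}$ is an ear. ∎

*Proof of Proposition V.3:* Suppose that $K$ has no ear. Start from the point cut $(K,\{o\})$, for any $o\in K$, and apply Lemma A.2 repeatedly. We obtain cuts $(A_k,B_k)$ and points $x_k$ with $B_k\cup\{x_k\}\subset B_{k+1}$. Infinitely many of these cuts are gates. For each such $k$, the point $x_k$ is at distance at least $\kappa/4$ from $B_k$, and hence from all earlier points $x_j$. This contradicts the compactness of $K$. ∎

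## APPENDIX III: PROOFS OF THEOREMS V.1 AND VI.1

*Proof of Theorem V.1:* Plans lie in $\Omega$, which gives (i). Statement (ii) follows from Proposition IV.2. We prove (iii). All diameters refer to $d$.

*Step 1: nested hulls.* Let $F_t$ be the set of endpoints of the current plans at time $t$. Let $H_t$ be the smallest closed convex set containing $F_t$. It contains the current plans, and hence the robots. It therefore contains the target $m$ and the whole plan of a robot that takes a snapshot. So $H_t$ is nonincreasing.

Since balls are convex, passing to the hull does not increase the diameter. Thus $K=\bigcap_tH_t$ is nonempty, compact and convex, with diameter at most $\Delta$. The sets $H_t$ converge to $K$ in the Hausdorff distance. It suffices to show that $K$ is a point. Suppose that it is not, and let $X$ be an ear of $K$.

*Step 2: robots near the ear take steps of definite length.* We claim that there is no sequence of snapshots, taken at times $t_k\to\infty$ from positions $b_k\to x\in X$, whose plans have lengths $\ell_k\to0$.

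Suppose that there is one. After passing to a subsequence, the same robot $i$ takes all these snapshots, it has the same critical neighbors of each kind every time, and $p_j(t_k)\to a_j\in K$ for every $j$.

Assume first that robot $i$ has critical neighbors. Their limits are critical neighbors of $x$ of the same kinds, and the test vectors converge by Lemma II.4. Let $a$ and $c$ be the limits whose directions are leftmost and rightmost in $U(x)$. Let $v$ be given by (E2). If $v$ is not between $u(x,a)$ and $u(x,c)$, replace it by the nearer of the two.

This replacement preserves $\langle g,v\rangle\ge2\theta$ for each test vector $g$ of each of these limits $a_j$. Indeed, the directions that satisfy this inequality form an arc shorter than $\pi$. That arc contains the old $v$, and by (5) it contains $u(x,a_j)$. The new $v$ lies between them.

Form $a^*$ and $c^*$ from the position $x$. The path $\gamma_{a^*c^*}$ lies in $K\setminus\{x\}$, because $x$ is extreme. Along it, $u(x,\cdot)$ varies continuously in $U(x)$ from $u(x,a)$ to $u(x,c)$. So it contains a point $m$ with $u(x,m)=v$.

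By (F2), the corresponding paths at the times $t_k$ contain points $m_k\to m$. For large $k$ the direction $u(b_k,m_k)$ is safe, and $d(b_k,m_k)\to d(x,m)>0$. Steps 3 and 4 of the algorithm then keep $\ell_k$ away from zero, a contradiction.

Assume next that robot $i$ has no critical neighbors. Then $\ell_k\to0$ means that the distance to its farthest neighbor tends to zero.

Not all $a_j$ equal $x$. To see this, note that the plans current at $t_k$ were made at times tending to infinity, so their lengths are at most $\frac14\operatorname{diam}K+o(1)$. If all $a_j$ were $x$, then $K$ would lie in the ball of radius $\frac14\operatorname{diam}K$ about $x$, which is impossible.

The links form a connected graph, so there are linked robots $j,l$ with $a_j=x\ne a_l$. By Proposition IV.2, $\delta(x,a_l)\le0.8\,\delta_0$ and $\|x-a_l\|\le r$. If the last inequality were strict, robot $l$ would be a neighbor of robot $i$ for large $k$, at a distance bounded away from zero. Hence $\|x-a_l\|=r$.

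By Proposition IV.2 again, neither $j$ nor $l$ ever moves. So robot $j$ takes all its snapshots from $x$, always has the critical neighbor $l$, and always makes a plan of length zero. The first case excludes this. The claim is proved.

*Step 3: the ear is vacated.* Suppose that $z_k\to x\in X$, where $z_k$ is either the end of a plan made at a time $t_k\to\infty$, or the point at which the robot stopped following that plan. Let the plan start at $b_k$, with target $m_k$ and length $\ell_k$. Then $z_k\in\gamma_{b_km_k}$, and
$$\xi\ell_k\le d(b_k,z_k)\le\ell_k,\qquad d(z_k,m_k)\ge3\ell_k.$$
If $\ell_k$ does not tend to zero, then a limit of these paths lies in $K$ and has $x$ as an interior point. This is impossible, since $x$ is extreme. If $\ell_k\to0$, then $b_k\to x$, contrary to Step 2.

Each plan starts where the robot stopped following the previous one. Consequently there is $\rho>0$ with $d(F_t,X)\ge2\rho$ for all large $t$. Let $K'$ be the closed convex set that (E1) provides for this $\rho$. For every $\eta>0$ and all large $t$, the set $F_t$ lies in the closed $\eta$-neighborhood of $K'$. That neighborhood is convex by (F2), so it contains $H_t$ and hence $K$. Therefore $K\subset K'$, which contradicts $X\cap K'=\emptyset$. ∎

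*Proof of Theorem VI.1:* Scale so that $r=1$. Then $s=\theta/16$. We repeat the proofs of Proposition IV.2 and Theorem V.1, with $d$ the Euclidean distance and $\delta\equiv0$. Three points need checking.

*Links.* Suppose that a robot at $b$ has a critical neighbor $a$ and plans a step in the direction $v=w/\|w\|$. Since $w$ has least norm, $\langle v,e(b,a)\rangle\ge\|w\|\ge\theta$. For $p$ and $q$ within $s$ of $b$ and $a$ respectively, $\|e(p,q)-e(b,a)\|\le8s=\theta/2$. So the distance to $q$ decreases at rate at least $\theta/2$ along the plan. If $a$ is not critical, then $\|p-q\|\le1/2+2s\le3/4$. The induction for (6) therefore gives its second inequality, with $\sigma=1/2$.

*Hulls.* The target $b+w/2$ is a convex combination of the points $b+e(b,a)/2\in[b,a]$. So Step 1 is unchanged.

*The ear.* Choose $o\in K$, let $x$ be a point of $K$ farthest from $o$, and set $X=\{x\}$. For all $a\in K$,
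$$\langle a-x,\ e(x,o)\rangle\ge\frac{\|a-x\|^2}{2\Delta}.$$
Hence $x$ is extreme, and (E1) holds with half-spaces. Moreover, $\langle e(x,a),e(x,o)\rangle\ge2\theta$ whenever $a\in K$ and $\|a-x\|\ge1/2$. In the first case of Step 2, it follows that $\|w\|\ge\theta$ for large $k$, so that $\ell_k=s$.

The second case of Step 2, and Step 3, do not depend on the dimension. They complete the proof. ∎
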